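# On the Minimax Bias of Symmetric Deterministic Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variational resampling (VR) turns $N$ weighted particles into $M$ particles without using random numbers. Finke et al. (2026) showed that VR has a truncation bias which persists if $M=\mathrm O(N)$, and noted that truncation affects all deterministic schemes. However, they did not quantify how much bias this forces. In this paper, we do so for one step of sampling–importance resampling with IID particles and atomless weights, and for deterministic schemes that ignore the particle labels. Bias here means the total-variation distance between the expected particle approximations before and after resampling, in the worst case over the model. We first prove that, if the resampled weights may be uneven, the smallest possible bias is $\exp\{-(2+\mathrm o(1))M^2/N\}$ for $\sqrt N\ll M\ll N$. We then prove that, if the resampled weights must be equal and $M=\mathrm O(N)$, it is of order $\min\{1,\sqrt N/M\}$. For both kinds of scheme, the bias can be made to vanish as $N\to\infty$ if and only if $M/\sqrt N\to\infty$.

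## 1 INTRODUCTION

Sequential Monte Carlo methods control weight degeneracy by resampling. The usual schemes are randomised, so that each particle keeps its weight on average (Douc et al., 2005). Deterministic schemes give up this guarantee. They go back at least to Kitagawa (1996), and a recent example is *variational resampling (VR)* (Kviman et al., 2024).

Finke et al. (2026) split the bias of a deterministic scheme into two parts. The *weighting* bias can be removed by weighting the offspring unevenly. The *truncation* bias arises because some particles have no offspring. For VR, they proved that the second part does not vanish if $M=\mathrm O(N)$. We ask how much of this bias a better deterministic scheme could avoid.

**Sampling–importance resampling.** A *model* consists of a probability measure $\mu$ on $\mathsf X=\mathbb R^D$ and a $\mu$-integrable potential $G\colon\mathsf X\to(0,\infty)$. Its target is $\pi(\mathrm dx)\propto G(x)\mu(\mathrm dx)$. Throughout, we make the continuity assumption of Finke et al. (2026, Proposition 2).

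**Assumption 1.** *The particles $X^1,\dots,X^N$ are IID from $\mu$, and the law of $G(X^1)$ has no atoms.*

We write $X_{(1)},\dots,X_{(N)}$ for the particles in decreasing order of potential, and call $r$ the *rank* of $X_{(r)}$. The importance-sampling approximation of $\pi$ is

$$\hat\pi^N:=\sum_{r=1}^N W_{(r)}\delta_{X_{(r)}},\qquad W_{(r)}:=\frac{G(X_{(r)})}{\sum_{n=1}^N G(X^n)}.$$

**Symmetric deterministic resampling.** Let $\mathsf S_N$ be the set of probability vectors of length $N$. A *symmetric deterministic scheme* is a Borel map $q$ from the sorted weights to $\mathsf S_N$. Its output is

$$\tilde\pi^M:=\sum_{r=1}^N q_r\,\delta_{X_{(r)}}.$$

The scheme is *weighted* if at most $M$ of the $q_r$ are non-zero. It is *unweighted* if, in addition, every $Mq_r$ is an integer, so that all $M$ offspring have weight $1/M$. With ties broken by rank, VR is an unweighted scheme, and the weighted VR of Finke et al. (2026) is a weighted scheme.

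We exclude schemes that read the labels because they are deterministic only in a formal sense. The permutation that sorts an IID sample is uniform and independent of the sorted sample, so it can serve as a random seed.

As in Finke et al. (2026, Proposition 1), we compare expectations before and after resampling:

$$\operatorname{bias}(q;\mu,G):=\sup_{A}\big|\mathbb E[\tilde\pi^M(A)]-\mathbb E[\hat\pi^N(A)]\big|,$$

where $A$ ranges over Borel sets. The *minimax biases* are

$$B_{\mathrm w}(N,M):=\inf_{q\text{ weighted}}\ \sup_{\mu,G}\ \operatorname{bias}(q;\mu,G),\qquad B_{\mathrm u}(N,M):=\inf_{q\text{ unweighted}}\ \sup_{\mu,G}\ \operatorname{bias}(q;\mu,G),$$

with suprema over all models satisfying Assumption 1. Clearly $B_{\mathrm w}\le B_{\mathrm u}$, and $B_{\mathrm w}=0$ if $M\ge N$. The symbols $c$ and $C$ denote positive constants which may change from line to line. They are absolute unless they carry a subscript.

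**Related work.** Gerber et al. (2019) studied the convergence of schemes that order the particles by location. We are not aware of an earlier lower bound on the bias of all symmetric deterministic schemes. Our proofs draw on three earlier ideas.

- Ramsey's theorem can force an algorithm to depend only on the order of its inputs. This device appears in Moran et al. (1985) and, for distribution testing, in Diakonikolas et al. (2023).
- Ma et al. (2024) found, up to constant factors, the number of components needed to approximate a Gaussian mixture. Their lower bound uses the rank of a moment matrix, and Favano et al. (2026) adapted it to binomial mixtures. The dimension count in our Lemma 3 is a version of this argument. Lemmas 2 and 4 supply the sharp constant in the exponent for our problem.
- Güntürk and Li (2022) exploited the $\sqrt N$-fold redundancy of the Bernstein basis to approximate a given function using integer coefficients. We use the same redundancy, but the numbers we round depend on the whole random sample.

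**Contributions.** Under Assumption 1, our contributions are as follows.

1. We bound $B_{\mathrm w}$ above and below by expressions of the form $C\exp(-cM^2/N)$ for all $M<N$. For $\sqrt N\ll M\ll N$, we show that the constant in the exponent is $2$ (Proposition 1).
2. We prove that $B_{\mathrm u}$ has order $\min\{1,\sqrt N/M\}$ if $M=\mathrm O(N)$. For larger $M$, we determine it up to a factor $\sqrt{\log M}$ (Proposition 2).
3. We deduce that the threshold for vanishing worst-case bias is $M\asymp\sqrt N$ (Corollary 1). At $M=N$, equal weights force a worst-case bias of order $N^{-1/2}$, whereas almost equal weights permit an exponentially small one (Corollary 2).

## 2 MINIMAX BIAS OF DETERMINISTIC RESAMPLING

### 2.1 Motivating example

Let $\mu$ be uniform on $(0,1)$, and let $G$ be strictly decreasing but almost constant. Then $\pi$ and $\mathbb E[\hat\pi^N]$ are almost uniform. The particle of rank $r$ has the $\operatorname{Beta}(r,N+1-r)$ density

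$$\beta_r(u):=N\binom{N-1}{r-1}u^{r-1}(1-u)^{N-r},\qquad\text{and}\qquad\frac1N\sum_{r=1}^N\beta_r\equiv1 .$$

If $q$ is constant, the bias is therefore close to $\frac12\|\psi_q\|_1$, where

$$\psi_q:=\sum_{r=1}^Nq_r\beta_r-1. \tag{1}$$

For $M<N$, VR keeps the ranks $1,\dots,M$ and so misses roughly the interval $(M/N,1)$. However, $\beta_r$ has width of order $N^{-1/2}$ away from the endpoints. A scheme could thus discard most ranks and still cover $(0,1)$ in expectation.

A heuristic suggests the rate. In the coordinate $\theta=\arccos(1-2u)\in[0,\pi]$, each $\beta_r$ resembles a Gaussian density with variance $1/N$. Using $M$ evenly spaced components leaves a ripple of frequency $2M$, which is damped by the factor $\exp\{-(2M)^2/(2N)\}$. The next section shows that this rate can be attained for every model, and that no weighted scheme beats it in the worst case.

### 2.2 Weighted schemes

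Our first main result is proved in Appendix A.

**Proposition 1.** *Let $1\le M<N$.*

(a) *We have $c\,\mathrm e^{-CM^2/N}\le B_{\mathrm w}(N,M)\le C\,\mathrm e^{-cM^2/N}$.*

(b) *For each $\varepsilon\in(0,1)$, there exist $c_\varepsilon,C_\varepsilon>0$ such that, whenever $M\le c_\varepsilon N$,*

$$c_\varepsilon\,\mathrm e^{-(2+\varepsilon)M^2/N}\le B_{\mathrm w}(N,M)\le C_\varepsilon\,\mathrm e^{-(2-\varepsilon)M^2/N}.$$

(c) *We have $B_{\mathrm w}(N,M)\ge1-\frac94(M^2/N)^{1/3}$.*

*For any $\eta>0$, the lower bounds remain true if only models with $1\le G\le1+\eta$, $\mu$-almost everywhere, are allowed.*

The lower bounds thus do not come from weight degeneracy. For any scheme, Ramsey's theorem yields a model on which the scheme almost always selects the same ranks. This reduces the problem to (1).

The upper bounds are attained by Algorithm 1. Its coefficients, constructed in Lemma 4, do not depend on the sample. Locally they form a comb: every $s$th coefficient equals $s$ and the others vanish. The spacing $s$ varies slowly with the rank.

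**Algorithm 1 (comb resampling).** Given $L<N$ and coefficients $\gamma_0,\dots,\gamma_{N-L-1}\ge0$,

1. set $q_r:=\gamma_{r-L-1}W_{(r)}$, for $r>L$;
2. compute $\Delta:=\sum_{r>L}(q_r-W_{(r)})$;
3. set $q_r:=W_{(r)}-\Delta/L$, for $r\le L$.

Step 3 lets the heaviest particles absorb the surplus mass. This correction is linear in $\Delta$, so it preserves the accuracy of Step 1.

### 2.3 Unweighted schemes

We now require equal resampled weights, as in the original VR scheme. The following result is also proved in Appendix A.

**Proposition 2.** *For all $N\ge2$ and $M\ge1$,*

$$c\min\Big\{1,\frac{\sqrt N}{M}\Big\}\le B_{\mathrm u}(N,M)\le C\min\Big\{\frac{\sqrt N}{M}+\frac1{\sqrt N},\ \frac{\sqrt{N\log(1+M)}}{M}\Big\}.$$

*In particular, $B_{\mathrm u}(N,M)\asymp\min\{1,\sqrt N/M\}$ if $M=\mathrm O(N)$.*

The lower bound uses models in which a few particles can dominate the weights. The remaining particles are then entitled to too few offspring to cover their part of the space.

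The first upper bound is attained by Algorithm 2. It uses the van der Corput sequence: if $r=\sum_{i\ge0}a_i2^i$ with $a_i\in\{0,1\}$, then $u_r:=\sum_{i\ge0}a_i2^{-i-1}$. Step 1 is the Bernoulli branching rule (see Crisan et al., 1999), with the random numbers replaced by a function of the rank.

**Algorithm 2 (rank-dithered rounding).** For $N\ge6$, let $L:=\lceil2\sqrt N\rceil$ and $y_r:=MW_{(r)}$. Then

1. set $K_r:=\lfloor y_r+u_r\rfloor$, for $r>L$, and compute $\Delta:=\sum_{r>L}(K_r-y_r)$;
2. set $K_r:=\max\{0,\lfloor y_r-\Delta/L\rfloor\}$, for $r\le L$;
3. while $\sum_rK_r<M$, increment $K_1$; while $\sum_rK_r>M$, decrement the first positive $K_r$;
4. return $q_r:=K_r/M$.

### 2.4 Comparison with VR

By Finke et al. (2026, Corollary 1), the worst-case bias of VR, weighted or not, stays bounded away from zero as $N\to\infty$ if $M=\mathrm O(N)$. The best symmetric schemes need far fewer offspring.

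**Corollary 1.** *Let $N\to\infty$ with $M=M(N)$. Each of $B_{\mathrm w}$ and $B_{\mathrm u}$ tends to $0$ if and only if $M/\sqrt N\to\infty$. Both tend to $1$ if $M/\sqrt N\to0$.*

*Proof.* Use $B_{\mathrm w}\le B_{\mathrm u}$, the lower bounds in Proposition 1(a,c), and the first upper bound in Proposition 2. □

At $M=N$, Proposition 2 gives $B_{\mathrm u}\asymp N^{-1/2}$. A small amount of slack in the resampled weights changes this rate to an exponential one.

**Corollary 2.** *Let $\alpha\in(0,\frac12]$ and $M,N\in\mathbb N$. There is a symmetric deterministic scheme which returns $M$ offspring, each of weight at most $1/((1-\alpha)M)$, and whose bias is at most $C\mathrm e^{-c\alpha^2M^2/N}$ for every model satisfying Assumption 1.*

*Proof.* If $\alpha M<1$, any unweighted scheme will do. Otherwise, let $m:=\lfloor\alpha M\rfloor\ge\alpha M/2$. Take the scheme from Proposition 1(a) with at most $m$ non-zero entries, or $q_r=W_{(r)}$ if $m\ge N$. Split each $q_r>0$ evenly among $\lceil(M-m)q_r\rceil$ copies of $X_{(r)}$. This gives at most $M$ offspring, each of weight at most $1/(M-m)$. Split further until there are exactly $M$. □

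## 3 CONCLUSION

We have quantified the bias that symmetric deterministic resampling must incur. The persistent truncation bias of VR is avoidable once $M\gg\sqrt N$. On the other hand, for $M<N$, no choice of objective or of resampled weights makes such a scheme unbiased for all models. The proofs of the lower bounds only use that $q$ is a Borel function of the sorted particles. They therefore also cover symmetric schemes that see the particle locations and $G$, but not $\mu$.

Our results concern bias rather than variance, and a single resampling step with IID input. The unfavourable models depend on the scheme and on $N$. Apart from the exponent in Proposition 1(b), the constants are far from optimised. We leave open the exact order of $B_{\mathrm u}$ when $M/N\to\infty$, and its order over models with uniformly bounded weight ratios.

## References

Crisan, D., Del Moral, P., and Lyons, T. (1999). Discrete filtering using branching and interacting particle systems. *Markov Processes and Related Fields*, 5(3):293–318.

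Diakonikolas, I., Kane, D. M., and Liu, S. (2023). Testing closeness of multivariate distributions via Ramsey theory. arXiv:2311.13154.

Douc, R., Cappé, O., and Moulines, E. (2005). Comparison of resampling schemes for particle filtering. In *Proceedings of the 4th International Symposium on Image and Signal Processing and Analysis*, pages 64–69.

Favano, A., Baniasadi, M., Zieder, I., Barletta, L., and Dytso, A. (2026). The binomial channel: On capacity, optimal inputs, and beta-binomial approximation. arXiv:2607.02683.

Finke, A., Kviman, O., Branchini, N., and Elvira, V. (2026). On the bias of variational resampling. In *International Conference on Artificial Intelligence and Statistics*. PMLR 300.

Gerber, M., Chopin, N., and Whiteley, N. (2019). Negative association, ordering and convergence of resampling methods. *The Annals of Statistics*, 47(4):2236–2260.

Güntürk, C. S. and Li, W. (2022). Approximation with one-bit polynomials in Bernstein form. arXiv:2112.09183.

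Kitagawa, G. (1996). Monte Carlo filter and smoother for non-Gaussian nonlinear state space models. *Journal of Computational and Graphical Statistics*, 5(1):1–25.

Kviman, O., Branchini, N., Elvira, V., and Lagergren, J. (2024). Variational resampling. In *International Conference on Artificial Intelligence and Statistics*, pages 3286–3294. PMLR.

Ma, Y., Wu, Y., and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Moran, S., Snir, M., and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 32(4):938–949.

# Supplementary Materials

## A PROOFS

### A.1 Lower bounds

In this section, $\mathsf X=\mathbb R$, $G(x)=\max\{x,1\}$, and $\mu$ is concentrated on $(1,\infty)$. Each particle thus equals its potential. For $D>1$, place the same models on a coordinate axis.

**Lemma 1.** *Let $J_0,J$ be bounded open intervals, let $\eta>0$, and let $F$ be a Borel map from $J_0\times\{y\in J^n\mid y_1>\dots>y_n\}$ to $\mathsf S_N$. Then there exist absolutely continuous probability measures $\nu_0$ on $J_0$ and $\nu$ on $J$, and a value $q^*$ of $F$, such that*

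$$\mathbb P(\|F(Y_0,\dots,Y_n)-q^*\|_1>\eta)\le\eta,$$

*where $Y_0\sim\nu_0$ and, independently, $Y_1>\dots>Y_n$ is a sorted IID sample from $\nu$.*

*Proof.* Partition $\mathsf S_N$ into finitely many Borel cells of $\ell^1$-diameter at most $\eta$. Colour each point of the domain by the cell containing its image. Call a point *regular* if the proportion of a cube centred at it which shares its colour tends to $1$ as the cube shrinks. By Lebesgue's density theorem, almost every point is regular.

Draw $z_0$ uniformly from $J_0$ and $z_1,z_2,\dots$ uniformly from $J$, all independently. Almost surely, the $z_i$ are distinct, and $z_0$ followed by any $n$ of the others in decreasing order is a regular point. Fix such a realisation.

Ramsey's theorem states that every finite colouring of the $n$-subsets of an infinite set is constant on the $n$-subsets of some infinite subset. Choose $H\ge2n^2/\eta$ points from such a subset of $\{z_1,z_2,\dots\}$, and let $q^*$ be a value of $F$ in the corresponding cell. For small $\rho>0$, let $\nu_0$ be uniform on $(z_0-\rho,z_0+\rho)$, and let $\nu$ be uniform on the union of the $H$ disjoint intervals of radius $\rho$ around the chosen points.

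With probability at least $1-\eta/2$, the points $Y_1,\dots,Y_n$ lie in distinct intervals. Given those intervals, $(Y_0,\dots,Y_n)$ is uniform on a cube centred at a regular point of the chosen colour. There are finitely many such cubes. For small enough $\rho$, each has that colour on a proportion at least $1-\eta/2$. □

Let $\mathcal P_d$ be the space of polynomials of degree at most $d$, with the supremum norm $\|\cdot\|$ on $[0,1]$. Write $x_r:=r/(N+1)$.

**Lemma 2.** *Let $\delta\in(0,1]$ and $1\le d\le\delta N/6$. For every $P\in\mathcal P_d$, there exists $f\in\mathcal P_d$ such that $\int_0^1f\beta_r=P(x_r)$ for $r=1,\dots,N$, and*

$$\|f\|\le\exp\Big\{(1+\delta)\Big(\frac{d^2}{2N}+\frac{4d}{\sqrt N}\Big)\Big\}\|P\|.$$

*Proof.* For $j>N$, define

$$(T_jg)(x):=xg(x^+)+(1-x)g(x^-),\qquad x^+:=\frac{jx+1}{j+1},\quad x^-:=\frac{jx}{j+1}.$$

This is the transition operator of the proportion of red balls in a Pólya urn holding $j$ balls. It maps $\mathcal P_d$ to itself, because $g(x^+)-g(x^-)$ has degree at most $d-1$.

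Put $\theta(x):=\arccos(1-2x)$, so that $\theta'(x)=(x(1-x))^{-1/2}$. Fix $x\in(0,1)$, and let

$$h_+:=\theta(x^+)-\theta(x),\qquad h_-:=\theta(x)-\theta(x^-),\qquad m:=\frac{\sqrt{x(1-x)}}{j+1}.$$

We have $x^+-x=(1-x)/(j+1)$ and $1-x^+=j(1-x)/(j+1)$. Also, $x(1-x^+)\le y(1-y)\le x^+(1-x)$ for $y\in[x,x^+]$. Hence

$$m\sqrt{x/x^+}\le xh_+\le\sqrt{\frac{x(1-x)}{j(j+1)}}.$$

The right-hand side is at most $m+j^{-2}$. The left-hand side is at least $m-j^{-3/2}$, since $1-\sqrt{x/x^+}\le\sqrt{1-x/x^+}\le(jx)^{-1/2}$. Exchanging $x$ and $1-x$ gives the corresponding bounds for $(1-x)h_-$. Consequently,

$$|xh_+-(1-x)h_-|\le2j^{-3/2},\qquad xh_+^2+(1-x)h_-^2\le\frac1{j(j+1)}.$$

As a function of $\theta$, any $g\in\mathcal P_d$ is a trigonometric polynomial of degree at most $d$. By Bernstein's inequality, its first two derivatives are bounded by $d\|g\|$ and $d^2\|g\|$. Taylor's theorem in $\theta$ therefore gives

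$$\|T_jg-g\|\le\eta_j\|g\|,\qquad\eta_j:=\frac{d^2}{2j(j+1)}+\frac{2d}{j^{3/2}}\le\frac{3d}N\le\frac\delta2 .$$

Thus $\|T_jg\|\ge(1-\eta_j)\|g\|\ge\mathrm e^{-(1+\delta)\eta_j}\|g\|$. Moreover, $\sum_{j>N}\eta_j\le d^2/(2N)+4d/\sqrt N$. It follows that $T:=\lim_{k\to\infty}T_{N+1}\cdots T_k$ exists on $\mathcal P_d$ and is invertible, with $\|T^{-1}\|$ bounded by the stated exponential.

In a Pólya urn started with $r$ red and $N+1-r$ other balls, the red proportion converges almost surely to a $\operatorname{Beta}(r,N+1-r)$ variable. Hence $(Tf)(x_r)=\int f\beta_r$, and we take $f:=T^{-1}P$. □

**Lemma 3.** *Let $q\in\mathsf S_N$ have at most $M<N$ non-zero entries, and define $\psi_q$ by (1).*

(a) *If $\delta\in(0,1]$ and $M\le\delta^2N/400$, then $\|\psi_q\|_1\ge c_\delta\exp\{-2(1+\delta)^4M^2/N\}$.*

(b) *We have $\|\psi_q\|_1\ge8^{-N}$.*

(c) *We have $\frac12\|\psi_q\|_1\ge1-\frac94(M^2/N)^{1/3}$.*

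*Proof.* (a) Let $M':=\lceil\delta M\rceil$, $K:=M+M'$ and $d:=2K\le4M$. The polynomials $\sqrt2\cos(k\theta(x))$, for $1\le k\le K$, are orthonormal when $\theta$ is uniform on $[0,\pi]$. Within their span, those that vanish at every $x_r$ with $q_r>0$ form a subspace of dimension at least $M'$. Take orthonormal $Q_1,\dots,Q_{M'}$ in this subspace, and set

$$P:=\frac1{2K}\sum_{i=1}^{M'}Q_i^2\in\mathcal P_d .$$

Bessel's inequality gives $\sum_iQ_i(x)^2\le\sum_k2\cos^2(k\theta(x))\le2K$, so $0\le P\le1$.

The mean of $P$ under uniform $\theta$ is $M'/(2K)\ge\delta/4$. At least $\delta/8$ of this comes from $\theta\in[\pi\delta/16,\pi-\pi\delta/16]$, where $\mathrm dx/\mathrm d\theta=\frac12\sin\theta\ge\delta/16$. Hence $\int_0^1P\ge\pi\delta^2/128\ge\delta^2/50$. The total variation of $P$ on $[0,1]$ is at most $d$, and $x_r\in[(r-1)/N,r/N]$. Therefore

$$\frac1N\sum_{r=1}^NP(x_r)\ge\frac{\delta^2}{50}-\frac dN\ge\frac{\delta^2}{100}.$$

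Let $f$ be given by Lemma 2. Since $\sum_rq_rP(x_r)=0$,

$$\|f\|\,\|\psi_q\|_1\ge-\int_0^1f\psi_q=\frac1N\sum_{r=1}^NP(x_r)\ge\frac{\delta^2}{100}.$$

To bound $\|f\|$, use $4d/\sqrt N\le\delta d^2/(2N)+8/\delta$ and $d^2/(2N)\le2(1+\delta)^2M^2/N+10$.

(b) In the Bernstein basis of degree $N-1$, the polynomial $\psi_q$ has coefficients $Nq_r-1$. One of these equals $-1$. The shifted Legendre polynomials

$$\ell_k(u)=\sum_{i=0}^k(-1)^{k-i}\binom ki^2u^i(1-u)^{k-i}$$

are orthogonal on $[0,1]$, with $\|\ell_k\|=1$ and $\int\ell_k^2=1/(2k+1)$. Their Bernstein coefficients in degree $k$ are at most $2^k$ in modulus. Raising the degree only takes convex combinations of coefficients. Expanding $\psi_q$ in $\ell_0,\dots,\ell_{N-1}$ thus gives

$$1\le\sum_{k<N}(2k+1)2^k\|\psi_q\|_1\le N^22^N\|\psi_q\|_1\le8^N\|\psi_q\|_1.$$

(c) Let $A$ be the set of points within distance $t$ of some $x_r$ with $q_r>0$. The density $\beta_r$ has mean $x_r$ and variance at most $1/(4N)$. By Chebyshev's inequality, $\frac12\|\psi_q\|_1\ge\int_A\psi_q\ge1-1/(4Nt^2)-2Mt$. Take $t:=(MN)^{-1/3}$. □

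**Proof (of Proposition 1, lower bounds).** Fix a weighted scheme and $\eta>0$. Apply Lemma 1 with $n=N$ and $J=(1,1+\eta)$, where $F$ is the output of the scheme for the particles $y_1,\dots,y_N$ and does not depend on $y_0$. Take $\mu:=\nu$.

Since $|W_{(r)}-1/N|\le\eta/N$, the measure $\mathbb E[\hat\pi^N]$ is within $\eta/2$ of $\mu$ in total variation. By Lemma 1, $\mathbb E[\tilde\pi^M]$ is within $3\eta/2$ of $\sum_rq^*_r\operatorname{Law}(X_{(r)})$. The map $x\mapsto\mu((x,\infty))$ sends $\mu$ to the uniform law, and $\operatorname{Law}(X_{(r)})$ to the law with density $\beta_r$. Hence

$$\operatorname{bias}(q;\mu,G)\ge\tfrac12\|\psi_{q^*}\|_1-2\eta .$$

The vector $q^*$ has at most $M$ non-zero entries, so Lemma 3 applies, and we may let $\eta\downarrow0$.

Part (b) follows from Lemma 3(a) with $\delta=\varepsilon/30$, and Part (c) from Lemma 3(c). For Part (a), use Lemma 3(a) with $\delta=1$ if $M\le N/400$, and Lemma 3(b) otherwise. □

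**Proof (of Proposition 2, lower bound).** Fix an unweighted scheme. Set

$$n:=N-1,\quad\tau:=\min\Big\{\frac14,\frac{\sqrt n}{96M}\Big\},\quad h:=\frac{1.1n}\tau,\quad J:=(1,1.1),\quad J_0:=(h,1.1h).$$

Apply Lemma 1, with $\eta:=\min\{\tau/32,1/(2M)\}$, to the output of the scheme for one particle in $J_0$ and $n$ particles in $J$. Distinct outputs differ by more than $\eta$, so $F=q^*$ with probability at least $1-\eta$.

Let $\mu_\lambda:=\lambda\nu_0+(1-\lambda)\nu$ and $\bar b:=\sup_{\lambda\in[0,1]}\operatorname{bias}(q;\mu_\lambda,G)$. We show that $\bar b\ge c\tau$, and may assume that $\bar b\le\tau$. Let $p_\lambda(k)$ be the probability that exactly $k$ particles lie in $J_0$. Write $\mathbb E_k$ for the expectation given this event; it does not depend on $\lambda$. For every Borel set $A$ and every $\lambda$,

$$\Big|\sum_{k=0}^Np_\lambda(k)\,\mathbb E_k[\tilde\pi^M(A)-\hat\pi^N(A)]\Big|\le\bar b. \tag{2}$$

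*Few light particles survive.* If $k=0$, both measures give $J$ mass $1$. If $k\ge1$, then $\hat\pi^N(J)\le\tau$. Thus (2) yields

$$\sum_{k\ge1}p_{1/N}(k)\,\mathbb E_k[\tilde\pi^M(J)]\le2\tau. \tag{3}$$

Since $p_{1/N}(1)\ge1/\mathrm e$, we obtain $\sum_{r\ge2}q^*_r\le2\mathrm e\tau/(1-\eta)\le6\tau$. So at most $6\tau M\le\sqrt n/16$ ranks $r\ge2$ have $q^*_r>0$.

*The survivors miss a large set.* Let $A$ consist of those $x\in J$ for which $\nu((x,\infty))$ is farther than $4/\sqrt n$ from $(r-1)/(n+1)$, for all of these ranks. Then $\nu(A)\ge\frac12$. Given $k=1$, Chebyshev's inequality shows that each such $X_{(r)}$ lies in $A$ with probability at most $1/64$. Hence $\mathbb E_1[\tilde\pi^M(A)]\le6\tau/64+\eta\le\tau/8$.

Also given $k=1$, every particle has weight at least $1/(1.1n+1.1h)\ge\tau/(2n)$. Hence $\mathbb E_1[\hat\pi^N(A)]\ge\tau/4$.

*Other values of $k$ cannot compensate.* Take $\lambda:=a/N$, where $a:=1/(32\mathrm e^2)$. Then $p_\lambda(1)\ge a/\mathrm e$, and $p_\lambda(k)\le\mathrm ea^2p_{1/N}(k)$ for $k\ge2$. The term $k=0$ in (2) is at most $\bar b$, by (2) with $\lambda=0$. Using (3) for the terms $k\ge2$, we get

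$$-\bar b\le\bar b-\frac{a\tau}{8\mathrm e}+2\mathrm ea^2\tau=\bar b-\frac{a\tau}{16\mathrm e}.$$

Therefore $\bar b\ge a\tau/(32\mathrm e)$. □

### A.2 Upper bounds for weighted schemes

We use two standard facts. First, condition on the sorted particles outside an interval of ranks. The particles inside it, listed in uniformly random order, are then IID. Their law is $\mu$ conditioned on $G$ lying between the neighbouring potentials.

Second, the characteristic function $\chi$ of a binomial variable with variance $\sigma^2$ satisfies

$$|\chi(\theta)|\le\mathrm e^{-\sigma^2(1-\cos\theta)}\le\mathrm e^{-2\sigma^2\theta^2/\pi^2},\qquad|\theta|\le\pi. \tag{4}$$

This follows from $|1-p+p\mathrm e^{\mathrm i\theta}|^2=1-2p(1-p)(1-\cos\theta)$.

**Lemma 4.** *Let $\delta\in(0,\frac1{20}]$ and $\Lambda:=10^3\delta^{-6}$. Let $k\ge1$ and $n\ge4\Lambda k$ be integers. Then there exist $\gamma_0,\dots,\gamma_n\ge0$ such that*

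(a) *at most $(1+7\delta)\sqrt{nk/2}+3\Lambda k$ of them are non-zero;*

(b) *$|\sum_{r=0}^t(\gamma_r-1)|\le15\delta^{-1}\sqrt{n/k}$, for $0\le t\le n$;*

(c) *$|\mathbb E[\gamma_R]-1|\le C_\delta\mathrm e^{-(1-8\delta)k}$, for $R\sim\operatorname{Bin}(n,p)$ and every $p\in[0,1]$.*

*Proof.* Let $V:=\Lambda k$ and $v(t):=t(n-t)/n$. On $[0,n]$, the function $v$ is $1$-Lipschitz and satisfies $\frac12\min\{t,n-t\}\le v(t)\le\min\{t,n-t\}$. Define

$$t_0:=\lceil V\rceil,\qquad v_j:=v(t_j),\qquad t_{j+1}:=t_j+\lceil\delta v_j\rceil,$$

and stop at the first index $j_*$ with $t_{j_*}\ge n-V$. Below, sums over $j$ range over $0\le j<j_*$.

For such $j$, we have $v_j\ge V/2$ and $t_{j+1}-t_j\le(\delta+\delta^2)v_j$. Hence $t_{j+1}<n$, and $|v-v_j|\le2\delta v_j$ on $[t_j,t_{j+1}]$. Comparison with an integral gives

$$\sum_j\delta\sqrt{v_j}\le(1+\delta)\int_0^nv^{-1/2}=(1+\delta)\pi\sqrt n. \tag{5}$$

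For $0\le j\le j_*$, let $m_j:=\lfloor\delta^2v_j/k\rfloor$. Let $U_j$ equal $t_j$ plus the sum of $k$ independent variables, each uniform on $\{0,\dots,m_j-1\}$. Then $t_j\le U_j\le t_j+\delta^2v_j$, so $U_0\le\dots\le U_{j_*}\le n$. For $j<j_*$, set

$$\varphi_j(r):=\mathbb P(U_j\le r<U_{j+1}),\qquad s_j:=\big\lfloor\pi\sqrt{2v_j/k}\big\rfloor,$$

and define

$$\gamma_r:=1+\sum_j\varphi_j(r)\big(s_j\,\mathbb I\{s_j\text{ divides }r\}-1\big).$$

These numbers are non-negative because $\sum_j\varphi_j\le1$. The support of $\varphi_j$ lies in $[t_j,t_j+(\delta+3\delta^2)v_j]$. The bound $v_j\ge\Lambda k/2$ also gives

$$s_j\ge(1-\delta)\pi\sqrt{2v_j/k}\ge\delta^{-3},\qquad s_j\le\delta^2v_j .$$

(a) We have $\sum_j\varphi_j(r)=1$ for all but at most $3V$ values of $r$. For any other $r$, we can have $\gamma_r\ne0$ only if $r$ is a multiple of some $s_j$ in the support of $\varphi_j$. By (5), the number of such $r$ is at most

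$$\sum_j\frac{(\delta+4\delta^2)v_j}{s_j}\le\frac{(1+4\delta)(1+\delta)}{1-\delta}\sqrt{nk/2}\le(1+7\delta)\sqrt{nk/2}.$$

(b) The sum of $s\,\mathbb I\{s\text{ divides }r\}-1$ over any interval of integers is at most $s$ in modulus. Apply this for fixed $U_0,\dots,U_{j_*}$ and then average. By (5), the resulting bound $\sum_js_j$ is at most $15\delta^{-1}\sqrt{n/k}$.

(c) Let $\sigma^2:=v(np)$ be the variance of $R$, and write

$$\mathbb E[\gamma_R]-1=\sum_jE_j,\qquad E_j:=\mathbb E\big[\varphi_j(R)(s_j\mathbb I\{s_j\text{ divides }R\}-1)\big].$$

*Distant indices.* Suppose that $x:=|t_j-np|>4\delta v_j$. Then $\sigma^2\le v_j+x\le x/\delta$, and $|r-np|\ge x/2$ on the support of $\varphi_j$. Bernstein's tail inequality gives

$$|E_j|\le2s_j\exp\Big\{-\frac{(x/2)^2}{2(\sigma^2+x/6)}\Big\}\le2v_j\mathrm e^{-2\delta^2v_j/5}\le C_\delta\mathrm e^{-\delta^2\min\{t_j,n-t_j\}/8}.$$

The $t_j$ are distinct integers in $[V,n-V]$. These terms therefore sum to at most $C_\delta\mathrm e^{-\delta^2V/8}\le C_\delta\mathrm e^{-k}$.

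*Nearby indices.* For each remaining $j$, we have $|\sigma^2-v_j|\le4\delta v_j$. The corresponding $t_j$ lie within $5\delta\sigma^2$ of $np$ and are at least $\delta\sigma^2/1.2$ apart, so there are at most $13$ of them. Fix one, and write $s:=s_j$. Then $2\pi^2\sigma^2/s^2\ge(1-4\delta)k$.

Let $\hat\varphi(\xi):=\sum_r\varphi_j(r)\mathrm e^{\mathrm i\xi r}$. Since $s\,\mathbb I\{s\text{ divides }r\}-1=\sum_{l=1}^{s-1}\mathrm e^{2\pi\mathrm ilr/s}$, Fourier inversion gives

$$|E_j|\le\frac1{2\pi}\int_{-\pi}^\pi|\hat\varphi(\xi)|H(\xi)\,\mathrm d\xi,\qquad H(\xi):=\sum_{l=1}^{s-1}|\chi(2\pi l/s-\xi)|. \tag{6}$$

The arguments of $\chi$ are $2\pi/s$ apart, and $8\sigma^2/s^2\ge0.32k$. So (4) gives $H(\xi)\le C$ for all $\xi$.

If $|\xi|\le2\pi\delta/s$, the $l$th argument is at distance at least $2\pi(l'-\delta)/s$ from $2\pi\mathbb Z$, where $l':=\min\{l,s-l\}$. For $l'=1$, use $1-\cos\theta\ge(1-\delta)\theta^2/2$ at $\theta=2\pi(1-\delta)/s$, which holds because $s\ge\delta^{-3}$. The first bound in (4) then shows that the term is at most $\mathrm e^{-(1-7\delta)k}$. For $l'\ge2$, the second bound in (4) gives $\mathrm e^{-kl'^2/4}$. Hence

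$$H(\xi)\le C\mathrm e^{-(1-7\delta)k}\qquad\text{for }|\xi|\le2\pi\delta/s.$$

Next, $\hat\varphi(\xi)=\mathbb E[\mathrm e^{\mathrm i\xi U_j}-\mathrm e^{\mathrm i\xi U_{j+1}}]/(1-\mathrm e^{\mathrm i\xi})$. The characteristic function of the uniform law on $m$ consecutive integers is at most $\pi/(m|\xi|)$ in modulus. With $m:=\min\{m_j,m_{j+1}\}\ge\delta^2v_j/(2k)$, we thus have

$$|\hat\varphi(\xi)|\le\min\Big\{v_j,\ \frac\pi{|\xi|}\Big(\frac\pi{m|\xi|}\Big)^k\Big\}.$$

Splitting at $|\xi|=\pi/m$ shows that $\int_{-\pi}^{\pi}|\hat\varphi|\le C_\delta k$. Furthermore, $s/(2\delta m)\le2\pi/(\delta^3\sqrt\Lambda)<1/\mathrm e$, so

$$\int_{2\pi\delta/s<|\xi|\le\pi}|\hat\varphi|\le\frac{2\pi}k\Big(\frac s{2\delta m}\Big)^k\le2\pi\mathrm e^{-k}.$$

Inserting these bounds in (6) gives $|E_j|\le C_\delta k\mathrm e^{-(1-7\delta)k}+C\mathrm e^{-k}\le C_\delta\mathrm e^{-(1-8\delta)k}$. □

For $1\le L<N$, let $\mathcal F_L$ be the $\sigma$-algebra generated by $X_{(1)},\dots,X_{(L)}$.

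**Lemma 5.** *Let $z_{L+1},\dots,z_N$ be bounded random variables such that, for every Borel $f$ with $|f|\le1$,*

$$\Big|\mathbb E\Big[\sum_{r>L}(z_r-W_{(r)})f(X_{(r)})\,\Big|\,\mathcal F_L\Big]\Big|\le\eta\quad\text{almost surely}. \tag{7}$$

*Put $\Delta:=\sum_{r>L}(z_r-W_{(r)})$, and $z_r:=W_{(r)}-\Delta/L$ for $r\le L$. Then $\sum_rz_r=1$, and $|\mathbb E[\sum_rz_rf(X_{(r)})]-\mathbb E[\hat\pi^N(f)]|\le2\eta$ whenever $|f|\le1$.*

*Proof.* The ranks $r>L$ contribute at most $\eta$. The others contribute $-\mathbb E\big[\mathbb E[\Delta\mid\mathcal F_L]\,L^{-1}\sum_{r\le L}f(X_{(r)})\big]$. This is at most $\eta$ in modulus, by (7) with $f\equiv1$. □

**Proof (of Proposition 1, upper bounds).** For Part (b), let $\delta:=\varepsilon/100$, define $\Lambda$ as in Lemma 4, and suppose that $M\le\delta N/(6\Lambda)$. We may assume that $M^2/N\ge15\delta^{-2}$, since otherwise the claim holds for large $C_\varepsilon$. Set

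$$L:=\lceil\delta M\rceil,\qquad n:=N-L-1,\qquad k:=\lfloor2(1-10\delta)^2M^2/N\rfloor.$$

Then $L\le2\delta M$, $k\ge M^2/N$, $3\Lambda k\le\delta M$ and $n\ge4\Lambda k$. Run Algorithm 1 with the coefficients from Lemma 4.

*The output is a weighted scheme.* By Lemma 4(a), the number of non-zero entries is at most

$$(1+7\delta)(1-10\delta)M+\delta M+L\le M.$$

By Lemma 4(b), the partial sums of $\gamma_r-1$ are at most $15N/(\delta M)\le L$ in modulus. The weights are decreasing, so summation by parts gives $|\Delta|\le LW_{(L+1)}$. Hence all $q_r$ are non-negative.

*The bias is small.* Let $\eta$ be the bound in Lemma 4(c). We verify (7) for $z_r=q_r$, working conditionally on $\mathcal F_L$. Let $Y_0,\dots,Y_n$ be the remaining particles in random order, so that they are IID. Let $S$ be the sum of all $N$ potentials, and let $R:=\#\{i\ge1\mid G(Y_i)>G(Y_0)\}$. By exchangeability and $1/S=\int_0^\infty\mathrm e^{-tS}\mathrm dt$, the expectation in (7) equals

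$$(n+1)\int_0^\infty\mathbb E\Big[f(Y_0)G(Y_0)\,\mathbb E\big[(\gamma_R-1)\mathrm e^{-tS}\mid Y_0\big]\Big]\mathrm dt.$$

The factor $\mathrm e^{-tS}$ is a product over the particles. After tilting by it, $Y_1,\dots,Y_n$ are still IID given $Y_0$, so $R$ is still binomial with $n$ trials. Lemma 4(c) holds for every success probability, and therefore

$$\big|\mathbb E[(\gamma_R-1)\mathrm e^{-tS}\mid Y_0]\big|\le\eta\,\mathbb E[\mathrm e^{-tS}\mid Y_0].$$

The left-hand side of (7) is thus at most $\eta(n+1)\mathbb E[G(Y_0)/S]\le\eta$. By Lemma 5, the bias is at most $2\eta\le C_\varepsilon\mathrm e^{-(2-\varepsilon)M^2/N}$.

For Part (a), take $\varepsilon=\frac12$. If $M>c_\varepsilon N\ge1$, use $B_{\mathrm w}(N,M)\le B_{\mathrm w}(N,\lfloor c_\varepsilon N\rfloor)$ and $\lfloor c_\varepsilon N\rfloor\ge c_\varepsilon M/2$. The finitely many cases with $c_\varepsilon N<1$ are absorbed in $C$. □

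### A.3 Upper bounds for unweighted schemes

For $d=2^j$, the interval $[a/d,(a+1)/d)$ that contains $u_r$ is determined by $r$ modulo $d$. This gives a bijection between residues and intervals.

**Lemma 6.** *Let $R$ be a non-negative integer plus a binomial variable with variance $\sigma^2>0$. Then $|\mathbb E[\lfloor y+u_R\rfloor]-y|\le3/\sigma$ for every $y\in\mathbb R$.*

*Proof.* Since $\lfloor y+u\rfloor=\lfloor y\rfloor+\mathbb I\{u\ge1-y+\lfloor y\rfloor\}$ for $u\in[0,1)$, it suffices to show that $|\mathbb P(u_R<x)-x|\le3/\sigma$ for $x\in[0,1]$. We may assume that $\sigma\ge1$. By Fourier inversion modulo $d$ and (4),

$$\Big|\mathbb P(R\equiv a\bmod d)-\frac1d\Big|\le\frac2d\sum_{l\ge1}\mathrm e^{-8\sigma^2l^2/d^2}\le\frac2d\sum_{l\ge1}\frac{d^2}{8\sigma^2l^2}\le\frac d{2\sigma^2}.$$

Choose $j$ with $2^j\le\sigma<2^{j+1}$. If $x$ is a multiple of $2^{-j}$, then $[0,x)$ is a disjoint union of dyadic intervals, with at most one of each length $1,\frac12,\dots,2^{-j}$. The error is then at most $\sum_{i\le j}2^i/(2\sigma^2)\le1/\sigma$. For general $x$, monotonicity adds at most $2^{-j}\le2/\sigma$. □

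The number $y_r$ in Algorithm 2 depends on all the particles through the normalisation. The next lemma controls this dependence.

**Lemma 7.** *Let $K_r$ be given by Step 1 of Algorithm 2. For every Borel $f$ with $|f|\le1$, almost surely,*

$$\Big|\mathbb E\Big[\sum_{r>L}(K_r-y_r)f(X_{(r)})\,\Big|\,\mathcal F_L\Big]\Big|\le C\Big(\sqrt N+\frac M{\sqrt N}\Big).$$

*Proof.* Set $j_0:=L$ and $j_{i+1}:=\min\{j_i+1+\lceil j_i^{4/3}N^{-1/3}\rceil,\,N+1\}$, stopping at $N+1$. Block $i$ consists of the $b_i$ ranks strictly between $j_i$ and $j_{i+1}$. Since $1\le j_i^{4/3}N^{-1/3}\le j_i$,

$$b_i\le j_i,\qquad b_i^{3/2}\le3j_i^2/\sqrt N. \tag{8}$$

In every block except the last, each rank $r$ satisfies $b_i^{-1/2}\le2r^{-2/3}N^{1/6}$. Summing over $r$ gives

$$\sum_i(1+\sqrt{b_i})\le C\sqrt N. \tag{9}$$

As $|K_r-y_r|\le1$, the ranks $j_i$ and the blocks with $b_i\le1$ contribute at most $C\sqrt N$.

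Write $g_i:=G(X_{(j_i)})$, with $g_i:=0$ if $j_i=N+1$. Fix a block of size $b:=b_i\ge2$. Condition on all particles outside it, and let $s$ be the sum of their potentials. The particles in the block, in random order, are IID variables $Y_1,\dots,Y_b$ with potentials in $(g_{i+1},g_i)$. Put

$$\Sigma:=\sum_{l=2}^bG(Y_l),\qquad y:=\frac{MG(Y_1)}{s+G(Y_1)+\Sigma},$$

and let $R$ be the rank of $Y_1$ among all $N$ particles. The block contributes $b\,\mathbb E[(\lfloor y+u_R\rfloor-y)f(Y_1)]$.

Now condition on $Y_1$ too. Then $R-j_i-1\sim\operatorname{Bin}(b-1,p)$, where $p:=\mathbb P(G(Y_2)>G(Y_1)\mid Y_1)$. Let $\sigma^2$ be its variance. Define $\bar y$ by replacing $\Sigma$ with $\mathbb E[\Sigma]$ in $y$. Then $|y-\bar y|\le\zeta_i|Z|$, where

$$Z:=\frac{\Sigma-\mathbb E[\Sigma]}{\sqrt b\,(g_i-g_{i+1})},\qquad\zeta_i:=\frac{Mg_i\sqrt b\,(g_i-g_{i+1})}{s^2}.$$

The variable $Z$ is a sum of $b-1$ independent centred terms, each with range at most $b^{-1/2}$. So $\mathbb E|Z|\le1$, and Hoeffding's lemma gives $\mathbb E[\mathrm e^{\pm Z}]\le\mathrm e^{1/8}$.

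For $l\ge1$, let $H_l(r):=\lfloor\bar y+l\zeta_i+u_r\rfloor-\lfloor\bar y-l\zeta_i+u_r\rfloor\ge0$. Considering the events $\{l-1\le|Z|<l\}$ shows that

$$\big|\lfloor y+u_R\rfloor-\lfloor\bar y+u_R\rfloor\big|\le\sum_{l\ge1}\mathrm e^{1-l}H_l(R)(\mathrm e^Z+\mathrm e^{-Z}).$$

After tilting by $\mathrm e^{Z}$ or $\mathrm e^{-Z}$, the particles $Y_2,\dots,Y_b$ remain IID, and their density changes by a factor in $[\mathrm e^{-1},\mathrm e]$. So $R$ remains a shifted binomial variable, with standard deviation at least $\sigma/\mathrm e$. By Lemma 6, the tilted mean of $H_l(R)$ is at most $2l\zeta_i+6\mathrm e/\sigma$. Summing over $l$, and applying Lemma 6 once more at $\bar y$, we obtain

$$\big|\mathbb E[\lfloor y+u_R\rfloor-y\mid Y_1]\big|\le C(\zeta_i+1/\sigma).$$

As a function of $Y_1$, the probability $p$ is uniform on $(0,1)$. Hence $\mathbb E[1/\sigma]=\pi/\sqrt{b-1}$, and the block contributes at most $C(\sqrt{b_i}+b_i\zeta_i)$.

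Let $S$ be the sum of all potentials. We have $s\ge j_ig_i\ge b_ig_i$, so $S\le2s$. By (8),

$$b_i\zeta_i\le\frac{3M}{\sqrt N}\cdot\frac{j_ig_i}{s}\cdot\frac{j_i(g_i-g_{i+1})}{s}\le\frac{6M}{\sqrt N}\cdot\frac{j_i(g_i-g_{i+1})}{S}.$$

Moreover,

$$\sum_ij_i(g_i-g_{i+1})\le\int_0^\infty\#\{r\mid G(X_{(r)})>x\}\,\mathrm dx=S.$$

Thus $\sum_ib_i\zeta_i\le6M/\sqrt N$ almost surely. Taking conditional expectations given $\mathcal F_L$ and using (9) proves the claim. □

**Proof (of Proposition 2, upper bounds).** Any probability vector with at most $m$ non-zero entries is within $m/M$ in $\ell^1$ of one whose entries are multiples of $1/M$: round by largest remainders. Rounding the weights themselves settles the first bound for $N<6$.

For $N\ge6$, we use Algorithm 2 and begin by bounding $\Delta$. Let $d$ be the power of two in $[\sqrt N,2\sqrt N)$. Split the ranks above $L$ into runs of $d$ consecutive integers, with fewer than $d$ left over.

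Within a run, the $u_r$ visit each dyadic interval of length $1/d$ once. Hence $|\sum_r\lfloor y+u_r\rfloor-dy|\le1$ for every fixed $y$. By monotonicity in $y$, the run contributes at most $1+d(\max y_r-\min y_r)$ to $|\Delta|$. Since the $y_r$ are decreasing,

$$|\Delta|\le d+N/d+d\,y_{L+1}\le3\sqrt N+Ly_{L+1}.$$

Thus $y_r-\Delta/L\ge-\frac32$ for $r\le L$.

Define $z$ by $Mz_r:=\lfloor y_r+u_r\rfloor$ for $r>L$, and $Mz_r:=y_r-\Delta/L$ for $r\le L$. Step 2 changes each of the first $L$ entries of $Mz$ by at most $\frac32$. Step 3 therefore makes at most $3L/2$ unit changes, and $\|q-z\|_1\le3L/M$. By Lemma 7, the vector $z$ satisfies (7) with $\eta=C(\sqrt N/M+1/\sqrt N)$. Lemma 5 now gives

$$\operatorname{bias}(q;\mu,G)\le2\eta+\frac{3L}M\le C\Big(\frac{\sqrt N}M+\frac1{\sqrt N}\Big).$$

For the second bound, let $m:=\lceil C_1\sqrt{N\log(1+M)}\rceil$, where $C_1$ is a large absolute constant. If $m<N$, Proposition 1(a) provides a scheme with at most $m$ non-zero entries and bias at most $C/M$. If $m\ge N$, take $q_r=W_{(r)}$. In either case, rounding to multiples of $1/M$ adds at most $m/M$ to the bias. □
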